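# The Exact Asymptotic Minimax Risk and an Adaptive Estimator for Sparse Multinomial Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aerts, Augustyns and Janssen (1997) and Baek (1998) showed that local polynomial smoothing of cell frequencies attains the optimal order of mean sum of squared error without boundary conditions. We determine the optimal constant. Suppose that $N$ observations fall into $m$ equal cells, and that the underlying density lies in a Sobolev class of fixed order $s>0$ and squared radius $L$. We give one formula for the asymptotic minimax risk, valid for all sequences $m\ge2$ and $L$ such that $N\to\infty$ and $NL\to\infty$. It covers dense tables, sparse tables and the transition between them. We also construct an estimator that uses neither $s$ nor $L$ and satisfies a finite-sample bias–variance bound at every probability vector. For each fixed $s$ and $L$, it attains the minimax constant uniformly in $m$.

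*Keywords:* Sparse multinomial; Multinomial smoothing; Minimax constant; Blockwise shrinkage; Oracle inequality

## 1. INTRODUCTION

A table with many ordered categories often has only a few observations in each. Let $n_1,\dots,n_m$ be multinomial counts with total $N$ and probability vector $\mathbf p=(p_1,\dots,p_m)^T$. We assess an estimator $\hat{\mathbf p}$ by its mean sum of squared error, $MSSE(\hat{\mathbf p})=E|\hat{\mathbf p}-\mathbf p|^2$, where $|\cdot|$ is the Euclidean norm. The frequency estimator $p_i^*=n_i/N$ has $MSSE$ equal to $(1-|\mathbf p|^2)/N$. Smoothing can do much better when the $p_i$ are the integrals of a smooth density $f$ over $m$ equal subintervals of $[0,1]$.

Burman (1987) and Hall and Titterington (1987) analysed kernel smoothers under conditions on $f$ at the endpoints. The latter also studied optimal rates. With $s$ derivatives the rate is $\min(N^{-1},m^{-1}N^{-2s/(2s+1)})$. Dong and Simonoff (1994) removed the endpoint conditions by means of boundary kernels. For $f$ with two continuous derivatives, Baek (1998, Theorem 2.1) expanded the bias and variance of the local linear estimator $\hat{\mathbf p}^{LL}$. With the Epanechnikov kernel, the best bandwidth, a nonlinear $f$ and $m\asymp N$, his expansion gives
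$$MSSE(\hat{\mathbf p}^{LL})\sim 0.436\ldots\Big\{\int (f^{(2)})^2\Big\}^{1/5}m^{-1}N^{-4/5}.\tag{1.1}$$
Aerts, Augustyns and Janssen (1997) obtained the optimal rate for local polynomials of general degree. These results leave the smallest attainable constant undetermined.

Exact constants are known for ungrouped data. The theory is due to Pinsker (1980), and was carried over to densities by Efromovich and Pinsker (1982). Rigollet (2006) and Efromovich (2008) attained the constant adaptively by blockwise shrinkage, the latter for every Sobolev order $s>0$. At the other extreme, Trybuła (1958) found the minimax risk $(1-1/m)/(1+\sqrt N)^2$ for an unrestricted multinomial.

We obtain a formula for cell probabilities that has Pinsker's constant and Trybuła's risk as limiting cases. To our knowledge, its intermediate range, its validity for arbitrary $m$ and arbitrarily large radius, and its adaptive attainment uniformly in $m$ are new. In the setting of (1.1), with $\int(f^{(2)})^2\le L$, the best worst-case constant is $0.399\ldots L^{1/5}$. Moreover, at each fixed density covered by (1.1), the ratio of the $MSSE$ of our estimator to that of $\hat{\mathbf p}^{LL}$ tends to zero. All our results concern the error summed over the cells.

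Section 2 defines the estimator and states the theorems. Section 3 evaluates the formula and treats some examples. The proofs are in the Appendix.

## 2. A BLOCKWISE ESTIMATOR FOR CELL PROBABILITY

Write $\zeta(x)=\exp(2\pi\sqrt{-1}\,x)$, and let
$$\mathcal K_m=\{k\in\mathbb Z: -m/2<k\le m/2,\ k\ne0\},\qquad c_k(\mathbf v)=\sum_{i=1}^m v_i\,\zeta(-k(i-1)/m).$$
Sums over $k$ run over $\mathcal K_m$ unless stated otherwise. A *polynomial vector* is a vector whose $i$th entry is a polynomial in $i$. For $N\ge3$ put
$$r=3+\lceil\tfrac12\log\log N\rceil .$$

For $0\le k\le m/2$, let $V_k\subset\mathbb R^m$ be spanned by the polynomial vectors of degree at most $r$ and the vectors $(\cos(2\pi li/m))_i$ and $(\sin(2\pi li/m))_i$, $0\le l\le k$. The trigonometric part has dimension $d_k=\min(2k+1,m)$. Let $\Pi_k$ be the orthogonal projection onto $V_k$. The polynomials take care of the boundary, as in the regression method of Eubank and Speckman (1990).

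We use weakly geometric blocks of frequencies (see Cavalier and Tsybakov (2001)). Set $k_0=\min(\lfloor m/2\rfloor,N^r)$ and $k_j=\lfloor rk_{j-1}/(r+1)\rfloor$, stopping at $k_J=0$. For $1\le j\le J$ let
$$P_j=\Pi_{k_{j-1}}-\Pi_{k_j},\qquad t_j=\frac{d_{k_{j-1}}-d_{k_j}}{mN},\qquad \hat t_j=\max\Big\{t_j,\ \frac1N\sum_i p_i^*(P_j)_{ii}\Big\}.$$
Applying a Stein-type rule in each block gives
$$\tilde{\mathbf p}=\Pi_0\mathbf p^*+\sum_{j=1}^J\Big(1-\frac{\hat t_j}{|P_j\mathbf p^*|^2}\Big)_+P_j\mathbf p^*,\tag{2.1}$$
where the shrinkage factor is zero if $P_j\mathbf p^*=0$.

Our estimator $\hat{\mathbf p}$ equals $\mathbf p^*$ if $\max_i p_i^*>1/\log N$. Otherwise it is the probability vector nearest to $\tilde{\mathbf p}$. Thus $\hat{\mathbf p}$ is always nonnegative and sums to one.

A *filter* is a sequence $h_k\in[0,1]$, $k\in\mathcal K_m$, that is a nonincreasing function of $|k|$. The first theorem bounds the risk by the squared bias and variance of the best filter. It assumes no underlying density.

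**Theorem 2.1** There is an absolute constant $C$ such that the following hold for all $N\ge3$, all $m\ge2$ and every probability vector $\mathbf p$.

(a) For every filter with $h_k=0$ for $|k|>N^r$, and every polynomial vector $\mathbf q$ of degree at most $r$,
$$MSSE(\hat{\mathbf p})\le\Big(1+\frac1r\Big)^2\Big\{\frac1m\sum_k(1-h_k)^2|c_k(\mathbf p-\mathbf q)|^2+\frac1{mN}\sum_kh_k^2\Big\}+\frac{C\log^2N}{N}|\mathbf p|^2 .$$

(b) If $m\le2N^r$, then $MSSE(\hat{\mathbf p})\le MSSE(\mathbf p^*)+C/(rN)$.

Now suppose that $\mathbf p=Tf$ for a density $f$ on $[0,1]$, where
$$(Tf)_i=\int_{(i-1)/m}^{i/m}f(x)\,dx .$$
For $u\in L_2[0,1]$ put $u_l=\int_0^1u(x)\zeta(-lx)dx$ and $\|u\|_{(s)}^2=\sum_{l\in\mathbb Z}|2\pi l|^{2s}|u_l|^2$. Let $\mathcal F_0(s,L)$ consist of the densities with $\|f\|_{(s)}^2\le L$. Let $\mathcal F_1(s,L)$ consist of the densities $f=q+u$, where $q$ is a polynomial of degree at most $\lceil s\rceil$ and $\|u\|_{(s)}^2\le L$.

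For integer $s$, the ordinary Sobolev class of densities with $\int(f^{(s)})^2\le L$, which has no boundary conditions, lies between these two. Indeed, choose $q$ of degree at most $s$ so that $u=f-q$ and its first $s-1$ derivatives agree at $0$ and $1$. Then $u^{(s)}$ is $f^{(s)}$ minus its mean, so $\|u\|_{(s)}^2\le L$. For $s\le1/2$ the classes contain unbounded densities.

Let $\sigma(t)=\int_0^1\zeta(tx)dx$. Then $|\sigma(t)|=|\sin(\pi t)/(\pi t)|$ and $\sum_{j\in\mathbb Z}|\sigma(t+j)|^2=1$. Integrating the Fourier series of $u$ over the cells gives
$$c_k(Tu)=\sum_{l\equiv k\ (\mathrm{mod}\ m)}\sigma(l/m)\,u_l .\tag{2.2}$$
For $0<|t|\le1/2$ define
$$\alpha(t)=\Big\{4\sin^2(\pi t)\sum_{j\in\mathbb Z}|2\pi(t+j)|^{-2s-2}\Big\}^{-1/2},\qquad a_k=m^s\alpha(k/m),\tag{2.3}$$
and set $\alpha(0)=0$. Then $a_k^{-2}=\sum_{l\equiv k}|\sigma(l/m)|^2|2\pi l|^{-2s}$. The Cauchy–Schwarz inequality in (2.2) therefore yields
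$$\sum_ka_k^2|c_k(Tu)|^2\le\|u\|_{(s)}^2 .\tag{2.4}$$

Following Pinsker (1980), we associate with this ellipsoid the unique $\mu>0$ and the number $D$ given by
$$\sum_ka_k(\mu^{-1}-a_k)_+=NL,\qquad D=\sum_k(1-\mu a_k)_+ .\tag{2.5}$$
Finally, put $\nu=(NL)^{1/(2s+1)}$ and $\kappa=\min(m,\nu)$.

**Theorem 2.2** Fix $s>0$ and let $N\to\infty$. Let $m\ge2$ and $L>0$ depend on $N$ in any way such that $NL\to\infty$, and let $\mathcal F_0(s,L)\subset\mathcal F\subset\mathcal F_1(s,L)$.

(a) With the infimum taken over all estimators based on the counts,
$$R:=\inf_{\check{\mathbf p}}\ \sup_{f\in\mathcal F}MSSE(\check{\mathbf p})\sim\frac D{mN}.$$

(b) If in addition $\nu/\log^2N\to\infty$ and $\kappa\le N^A$ for some constant $A$, then
$$\sup_{f\in\mathcal F}MSSE(\hat{\mathbf p})\sim\frac D{mN}.$$

For fixed $L$, the conditions in (b) hold for every sequence $m$. Hence $\hat{\mathbf p}$ attains the minimax constant uniformly in $m\ge2$, for each $s>0$ and $L>0$.

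At a fixed density more can be said. Let $f=q+u$ with $\deg q\le r$. In Theorem 2.1(a) take $\mathbf q=Tq$, which is a polynomial vector, and $h_k=1\{|k|\le n\}$ with $0\le n\le N^r$. By (2.2), $|c_k(Tu)|^2\le\sum_{l\equiv k}|u_l|^2$. Also $m|\mathbf p|^2\le\int f^2$. Thus
$$m\,MSSE(\hat{\mathbf p})\le 2\sum_{|l|>n}|u_l|^2+\frac{4n}N+\frac{C\log^2N}N\int f^2 .\tag{2.6}$$
If $\|u\|_{(s)}<\infty$, the first term is $o(n^{-2s})$. Taking $n=\lceil\varepsilon N^{1/(2s+1)}\rceil$ with $\varepsilon$ arbitrarily small proves the following.

**Corollary 2.1** For each fixed $f\in\mathcal F_1(s,L)$,
$$\sup_{m\ge2}\ m\,MSSE(\hat{\mathbf p})=o(N^{-2s/(2s+1)}).$$
In particular, $MSSE(\hat{\mathbf p})/MSSE(\hat{\mathbf p}^{LL})\to0$ under the conditions of (1.1).

**Remark 2.1:** By Theorem 2.2(a), the convergence in Corollary 2.1 is not uniform over the class. Brown, Low and Zhao (1997) discuss this phenomenon for function estimation.

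**Remark 2.2:** The condition $NL\to\infty$ cannot simply be dropped. If $NL\to0$, then $D\to0$, while $\mathcal F_1(s,L)$ still contains all linear densities.

## 3. LIMITING CASES AND EXAMPLES

In this section we evaluate $R$ under the conditions of Theorem 2.2(a). Its form depends on $x=NL/m^{2s+1}$.

*Coarse tables.* If $x\to\infty$, then $D\sim m-1$ by Lemma A.2, so $R\sim(1-1/m)/N$. This agrees with Trybuła's risk, and it is the maximum risk of $\mathbf p^*$ over $\mathcal F$.

*The transition.* If $x\to x_0\in(0,\infty)$, the sums in (2.5) are Riemann sums, and
$$NR\to\int_{-1/2}^{1/2}\Big(1-\frac{\alpha(t)}z\Big)_+dt,\qquad\text{where}\quad\int_{-1/2}^{1/2}\alpha(t)\{z-\alpha(t)\}_+dt=x_0 .\tag{3.1}$$
This limit lies strictly between 0 and 1. Let $A_j=\int_{-1/2}^{1/2}\alpha^j$. For $x_0\ge\alpha(1/2)A_1-A_2$ we have $z\ge\alpha(1/2)$, and the limit reduces to
$$1-\frac{A_1^2}{x_0+A_2}.$$

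With $S=\sin^2(\pi t)$, the series in (2.3) sums to give
$$\alpha^2=\frac{4S}{1-2S/3}\quad(s=1),\qquad\alpha^2=\frac{16S^2}{1-S+2S^2/15}\quad(s=2).$$
For $s=1$ we find $A_1=(2\sqrt6/\pi)\log(\sqrt2+\sqrt3)$ and $A_2=6(\sqrt3-1)$. The limit is then approximately $1-3.195/(x_0+4.392)$ for $x_0\ge1.8$.

*Fine tables.* If $x\to0$, only frequencies with $k/m\to0$ contribute, and for these $a_k\sim|2\pi k|^s$ by Lemma A.2. Writing $\mu^{-1}=(2\pi y)^s$, we obtain from (2.5)
$$NL\sim\frac{s(2\pi y)^{2s+1}}{\pi(s+1)(2s+1)},\qquad D\sim\frac{2sy}{s+1}.$$
Hence Pinsker's constant appears:
$$R\sim\{(2s+1)L\}^{1/(2s+1)}\Big\{\frac s{\pi(s+1)}\Big\}^{2s/(2s+1)}m^{-1}N^{-2s/(2s+1)} .$$
For $s=2$ this is $0.399\ldots L^{1/5}m^{-1}N^{-4/5}$, to be compared with (1.1).

Together, the three cases show that the frequency estimator is asymptotically minimax if and only if $m=o(\nu)$.

We next consider the two densities in the simulations of Baek (1998). The Beta(3,3) density is a polynomial of degree four. Inequality (2.6) with $u=0$ and $n=0$ gives $MSSE(\hat{\mathbf p})\le C\log^2N/(mN)$, in place of the order $m^{-1}N^{-4/5}$.

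The Beta(.6,.6) density is unbounded and is not covered by Baek's theorem. It is square integrable, with Fourier coefficients $O(|l|^{-3/5})$. Taking $n=\lceil N^{5/6}\rceil$ in (2.6) gives $MSSE(\hat{\mathbf p})=O(m^{-1}N^{-1/6})$ uniformly in $m$.

We have not optimized the constant in Theorem 2.1, and we make no claim about comparative performance in small samples.

## APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the proof of Theorem 2.1 and may depend on $s$ afterwards. Let $\Sigma=\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^T$, so that $\mathbf p^*$ has covariance $\Sigma/N$.

Let $F_k$ be the projection onto the trigonometric part of $V_k$. Its diagonal entries all equal $d_k/m$, and $Q_k=\Pi_k-F_k$ is a projection of rank at most $r$. Lemma A.1 and formulas (A.1)–(A.3) hold for any integer $r\ge1$.

**Lemma A.1** Let $\Lambda_k=4^{r+3}(r+1)(2k+1)$. Every $\mathbf v\in V_k$ satisfies $\max_iv_i^2\le\Lambda_k|\mathbf v|^2/m$. Equivalently, $(\Pi_k)_{ii}\le\Lambda_k/m$ for all $i$.

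**Proof** Put $n=r+1$, $d=2k+1$ and $a=\lfloor m/(2nd)\rfloor$. If $a=0$, then $\Lambda_k\ge m$ and there is nothing to prove. Otherwise $a\ge m/(4nd)$.

Extend $\mathbf v$ to all integers as a polynomial plus a trigonometric polynomial, and let $\mathbf w^{(b)}$ be its $n$th forward difference with step $b$. Differencing removes the polynomial. So $\mathbf w^{(b)}$ is a trigonometric polynomial of degree at most $k$, and
$$\max_i|w^{(b)}_i|^2\le (d/m)|\mathbf w^{(b)}|^2,$$
with the norm taken over $1\le i\le m$.

The last $na$ entries of $\mathbf w^{(a)}$ therefore carry at most half of its squared norm. The other entries involve only $v_1,\dots,v_m$ and have norm at most $2^n|\mathbf v|$. Hence $|\mathbf w^{(a)}|\le2^n\sqrt2\,|\mathbf v|$.

For $1\le|b|\le a$ and $|l|\le k$ we have $|\sin(\pi lb/m)|\le|\sin(\pi la/m)|$. Parseval's identity gives $|\mathbf w^{(b)}|\le|\mathbf w^{(a)}|$.

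Given $i$, choose a sign so that $1\le i\pm na\le m$. For $1\le b\le a$,
$$|v_i|\le|w_i^{(\pm b)}|+\sum_{j=1}^n\binom nj|v_{i\pm jb}| .$$
Averaging over $b$ and using the Cauchy–Schwarz inequality, we get
$$|v_i|\le2^n\{(2d/m)^{1/2}+a^{-1/2}\}|\mathbf v|\le2^{n+2}(nd/m)^{1/2}|\mathbf v|.\qquad\square$$

Put $\beta_k=|\mathbf p|(\Lambda_k/m)^{1/2}$. The lemma and the Cauchy–Schwarz inequality give
$$\sum_ip_iv_i^2\le\beta_k|\mathbf v|^2\quad(\mathbf v\in V_k),\qquad\sum_ip_i(Q_{k'})_{ii}\le r\beta_k\quad(k'\le k).\tag{A.1}$$

**Proof of Theorem 2.1** We begin with the bias. Given a filter, put $h_0=1$ and $h_k=0$ for $k>m/2$, and define
$$H=\sum_{0\le k\le m/2}(h_k-h_{k+1})\Pi_k.$$
This matrix is the identity on $V_0$ and acts as multiplication by $h_k$ on $V_k\ominus V_{k-1}$. Consequently, with sums over $0\le k\le m/2$,
$$H^2=\sum(h_k^2-h_{k+1}^2)\Pi_k,\qquad(I-H)^2=\sum\{(1-h_{k+1})^2-(1-h_k)^2\}(I-\Pi_k).\tag{A.2}$$
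All the coefficients are nonnegative. Since $\mathbf q\in V_0$,
$$|(I-\Pi_k)\mathbf p|^2\le|(I-F_k)(\mathbf p-\mathbf q)|^2=\frac1m\sum_{l\in\mathcal K_m,\,|l|>k}|c_l(\mathbf p-\mathbf q)|^2 .$$
Inserting this in (A.2) gives
$$|(I-H)\mathbf p|^2\le\frac1m\sum_k(1-h_k)^2|c_k(\mathbf p-\mathbf q)|^2 .\tag{A.3}$$

*The risk in one block.* Fix $j$, write $k=k_{j-1}$ and $k'=k_j$, and drop the index $j$ elsewhere. Let $\theta=P\mathbf p$ and $y=P\mathbf p^*=\theta+\xi$, and let $\hat h$ be the shrinkage factor in (2.1). For a fixed $x\in[0,1]$ put
$$\ell(x)=|xy-\theta|^2,\qquad\rho=(1-x)^2|\theta|^2+x^2t,\qquad\Delta=\frac{r^54^r}N\min\Big(|\mathbf p|^2,\frac km\Big).$$
We claim that
$$E\{\ell(\hat h)-\ell(x)\}_+\le\frac\rho r+C\Delta,\qquad E\ell(\hat h)\le\Big(1+\frac1r\Big)\rho+C\Delta .\tag{A.4}$$

Let $G(x)=(1-x)^2|y|^2+2x\hat t$. Considering $|y|^2\ge\hat t$ and $|y|^2<\hat t$ separately, we find
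$$G(x)-G(\hat h)\ge(x-\hat h)^2\max(|y|^2,\hat t).$$
Moreover, $\ell(x)-G(x)-2x(\xi^Ty-\hat t)$ does not depend on $x$. Put $\hat v=N^{-1}\sum_ip_i^*P_{ii}$ and $W=\xi^Ty-\hat v$. Since $\hat v\le\hat t$,
$$\ell(\hat h)-\ell(x)\le2(\hat h-x)W-(\hat h-x)^2\max(|y|^2,\hat t)+2x(\hat t-\hat v).\tag{A.5}$$

Let $Z_1,\dots,Z_N$ be the cell labels of the observations, and let $\eta_a=P(\mathbf e_{Z_a}-\mathbf p)$, where $\mathbf e_i$ is the $i$th unit vector. Then $\xi=N^{-1}\sum_a\eta_a$ and $|\eta_a|^2=P_{Z_aZ_a}-2\eta_a^T\theta-|\theta|^2$. Hence
$$W=(1-2/N)\,\xi^T\theta+U-|\theta|^2/N,\qquad U=N^{-2}\sum_{a\ne b}\eta_a^T\eta_b .$$

Set $X=|\xi^T\theta|+|U|+|\theta|^2/N\ge|W|$ and $B=|\theta|^2+t$. If $X\le B/4$, then $\max(|y|^2,\hat t)\ge(|y|^2+t)/2\ge B/4$, and the first two terms on the right of (A.5) total at most $4X^2/B$. If $X>B/4$, they total at most $2X\le8X^2/B$. In both cases,
$$\{\ell(\hat h)-\ell(x)\}_+\le8X^2/B+2x(\hat t-\hat v).\tag{A.6}$$

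Let $\delta=\beta_k^2/(N^2t)$. Since $k/(r+1)\le d_k-d_{k'}\le\Lambda_k$,
$$|\mathbf p|^2/N\le\delta\le Cr^24^r|\mathbf p|^2/N .$$
In particular $|\theta|^4/(N^2B)\le\delta$. By (A.1) and the inequality $\rho\ge t|\theta|^2/B$,
$$\frac{E(\xi^T\theta)^2}B\le\frac{\beta_k|\theta|^2}{NB}=\sqrt{\delta t}\,\frac{|\theta|^2}B\le\sqrt{\delta\rho}.$$
The $\eta_a$ are independent and centred, and $0\le\Sigma\le\mathrm{diag}(\mathbf p)$, so
$$EU^2\le\frac2{N^2}\mathrm{tr}\{(P\Sigma P)^2\}\le\frac2{N^2}\sum_ip_i^2P_{ii}\le2\delta t .$$
Finally, $P_{ii}=Nt+(Q_k)_{ii}-(Q_{k'})_{ii}$. By (A.1), both $E(\hat t-\hat v)$ and $E|\xi|^2-t$ are at most $r\beta_k/N=r\sqrt{\delta t}$. Since $x\sqrt t\le\sqrt\rho$, these bounds and (A.6) give
$$E\{\ell(\hat h)-\ell(x)\}_+\le C(r\sqrt{\delta\rho}+\delta),\qquad E\ell(x)\le\rho+r\sqrt{\delta\rho}.$$
The arithmetic–geometric mean inequality now yields (A.4) with $r^3\delta$ in place of $\Delta$.

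On the other hand, $|(1-\hat h)y|^2\le\hat t$, so Lemma A.1 gives
$$E\ell(\hat h)\le2E|\xi|^2+2E\hat t\le\frac{4\Lambda_k}{mN}\le\frac{Cr4^rk}{mN}.$$
Taking the better of the two bounds proves (A.4).

*Summation over blocks.* We have $k_j\le k_0(1+1/r)^{-j}$, $k_0\le m/2$ and $J\le Cr^2\log N$. Also $r^74^r\le C(\log N)^{3/4}$. Therefore
$$\sum_j\Delta_j\le C(\log N)^{3/4}\,\frac{|\mathbf p|^2}N\min\{1+\log(1/|\mathbf p|^2),\ \log N\}.\tag{A.7}$$

Given the filter in (a), let $\bar h_k=h_{k_j+1}$ for $k_j<|k|\le k_{j-1}$, and $\bar h_k=0$ for $|k|>k_0$. Then $\bar h$ is a filter and $\bar h\ge h$. Since $k_{j-1}\le(1+1/r)(k_j+1)$, each set $\{k:\bar h_k^2>z\}$ has at most $1+1/r$ times as many elements as $\{k:h_k^2>z\}$. Integrating over $z$ gives $\sum\bar h_k^2\le(1+1/r)\sum h_k^2$.

By orthogonality,
$$|\tilde{\mathbf p}-\mathbf p|^2=|\Pi_0(\mathbf p^*-\mathbf p)|^2+\sum_j\ell_j(\hat h_j)+|(I-\Pi_{k_0})\mathbf p|^2 .$$
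The first term has mean at most $\Lambda_0/(mN)\le\Lambda_0|\mathbf p|^2/N$. Apply (A.4) with $x=h_{k_j+1}$, then (A.3) for $\bar h$, and then (A.7). This proves the bound in (a) for $\tilde{\mathbf p}$.

*Passage to $\hat{\mathbf p}$.* Projection onto the simplex does not increase the loss. It remains to bound $E|\mathbf p^*-\mathbf p|^21_{\mathcal E}$, where $\mathcal E=\{\max p_i^*>1/\log N\}$.

If $\max p_i>1/(6\log N)$, this expectation is at most $1/N\le36|\mathbf p|^2\log^2N/N$. Otherwise let $n=\lceil N/\log N\rceil\ge2$. Then
$$\Pr(\mathcal E)\le\binom Nn\sum_ip_i^n\le36\log^2N\,(e/6)^n|\mathbf p|^2\le C|\mathbf p|^2/N.$$
Since the loss is at most 2, part (a) follows.

For (b), note that $\Pi_{k_0}=I$. Thus
$$|\hat{\mathbf p}-\mathbf p|^2\le|\mathbf p^*-\mathbf p|^2+\sum_j\{\ell_j(\hat h_j)-\ell_j(1)\}_+ .$$
Suppose that $|\mathbf p|^2\le2/\log N$. Use (A.4), (A.7), the bound $\sum t_j\le1/N$, and the inequality $z\{1+\log(1/z)\}\le Cz^{7/8}$ on $(0,1]$. The last sum then has mean at most
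$$\frac1{rN}+\frac{C(\log N)^{-1/8}}N\le\frac C{rN}.$$
If instead $|\mathbf p|^2>2/\log N$, then $\max p_i>2/\log N$. By Hoeffding's inequality, $\hat{\mathbf p}\neq\mathbf p^*$ with probability at most $\exp(-2N/\log^2N)\le C/(rN)$. This proves (b). $\square$

From now on $h_k=(1-\mu a_k)_+$, and $M$ is the largest $k$ with $h_k>0$. Equation (2.5) is equivalent to $\mu^2NL=\sum h_k(1-h_k)$, so
$$\mu^2NL+\sum_kh_k^2=D.\tag{A.8}$$

**Lemma A.2** The function $\alpha$ is even and nondecreasing on $[0,1/2]$, so $h$ is a filter. For $|t|\le1/2$,
$$|2\pi t|^s\le\alpha(t)\le|2\pi t|^s/|\sigma(t)|\le(\pi/2)|2\pi t|^s .$$
For all sufficiently large $\nu$ and all $m\ge2$,
$$M\le C\kappa,\qquad c\kappa\le D\le m-1,\qquad D\ge(m-1)\{1-C(m/\nu)^s\}.$$

**Proof** The bounds on $\alpha$ follow from $\alpha(t)^{-2}=\sum_j|\sigma(t+j)|^2|2\pi(t+j)|^{-2s}$, in which the weights sum to one.

For monotonicity, let $\Theta_t(x)=\sum_je^{-x(t+j)^2}$. Using $\sum_j(t+j)^{-2}=\pi^2/\sin^2(\pi t)$, we have
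$$\alpha(t)^{-2}=\frac{(2\pi)^{-2s}}{\Gamma(s+1)}\cdot\frac{\int_0^\infty x^s\Theta_t(x)dx}{\int_0^\infty\Theta_t(x)dx}.$$
Poisson summation and Jacobi's triple product give, with $w=e^{-\pi^2/x}$,
$$\Theta_t(x)=\sqrt{\pi/x}\prod_{n\ge1}(1-w^{2n})(1+2w^{2n-1}\cos2\pi t+w^{4n-2}).$$
So for $0<t<t'\le1/2$,
$$\frac{\Theta_{t'}(x)}{\Theta_t(x)}=\prod_{n\ge1}\frac{\cosh\{(2n-1)\pi^2/x\}+\cos2\pi t'}{\cosh\{(2n-1)\pi^2/x\}+\cos2\pi t}.$$
Each factor is positive and decreasing in $x$. Reweighting a probability density by a decreasing function cannot increase the mean of $x^s$. Hence $\alpha(t')\ge\alpha(t)$.

For $1\le k\le\pi^{-1/s}M$ we have $a_k\le a_M/2$, while $\mu^{-1}>a_M$. If $M\ge\pi^{1/s}$, these terms of (2.5) give $NL\ge cM^{2s+1}$. Thus $M\le C\nu$, and also $M\le m/2$.

By (A.8), $\mu^2\nu^{2s+1}\le D\le2M$, so $\mu\le C\nu^{-s}$. It follows that $h_k\ge1-C(|k|/\nu)^s$, which gives both lower bounds on $D$. $\square$

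**Proof of Theorem 2.2** We first prove the upper bounds. Let $f=q+u\in\mathcal F_1(s,L)$ and $\mathbf q=Tq$. Since $1-h_k\le\mu a_k$, (2.4) and (A.8) give
$$\frac1m\sum_k(1-h_k)^2|c_k(\mathbf p-\mathbf q)|^2+\frac1{mN}\sum_kh_k^2\le\frac D{mN}.\tag{A.9}$$

Next we show that
$$m|\mathbf p|^2\le\eta\nu,\qquad\text{where }\eta=C\{\nu^{-1}+N^{-1/(2s+1)}\}\to0.\tag{A.10}$$
Form the spaces $V_k$ with $\lceil s\rceil$ in place of $r$, and take $k=\lceil L^{1/(2s+1)}\rceil$. If $k\ge m/2$, then $m|\mathbf p|^2\le2k$. Otherwise Lemma A.1 gives $|\Pi_k\mathbf p|\le\sum_ip_i|\Pi_k\mathbf e_i|\le(Ck/m)^{1/2}$, and (2.4) gives $m|(I-\Pi_k)\mathbf p|^2\le Lk^{-2s}\le k$. In either case $m|\mathbf p|^2\le Ck$, which implies (A.10).

*Upper bound in (a).* If $m<\eta^{1/2}\nu$, use $\mathbf p^*$. Its risk is at most $(m-1)/(mN)$, and $m-1\le\{1+o(1)\}D$ by Lemma A.2.

If $m\ge\eta^{1/2}\nu$, use $H\mathbf p^*$, still with $\lceil s\rceil$ in place of $r$. Since $F_0\Sigma=0$, (A.1) gives $\mathrm{tr}(\Pi_k\Sigma)\le(d_k-1)/m+\lceil s\rceil\beta_k$. By (A.2), (A.3), (A.9) and (A.10),
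$$mN\,MSSE(H\mathbf p^*)\le D+\lceil s\rceil m\beta_M\le D+C(\eta\nu\kappa)^{1/2}\le(1+C\eta^{1/4})D .$$

*Upper bound in (b).* Now $\eta'=\eta\log^2N\to0$. For large $N$ we have $r\ge\lceil s\rceil$ and $\max(M,\kappa)\le N^r$.

If $m\ge\eta'^{1/2}\nu$, Theorem 2.1(a), (A.9) and (A.10) give
$$mN\,MSSE(\hat{\mathbf p})\le(1+1/r)^2D+C\eta'\nu=\{1+o(1)\}D.$$
Otherwise $m=\kappa$, and Theorem 2.1(b) with Lemma A.2 gives
$$mN\,MSSE(\hat{\mathbf p})\le m-1+Cm/r\le\{1+o(1)\}D.$$

It remains to prove the lower bound over $\mathcal F_0(s,L)$. We use the van Trees inequality (Gill and Levit (1995)), as Belitser and Levit (1995) did for Gaussian ellipsoids. When $L$ is large, the usual perturbations of the uniform density need not be nonnegative. We therefore concentrate the probability on a smaller number of cells. Fix a small $\varepsilon>0$. Constants $C$ do not depend on $\varepsilon$, while constants $C_\varepsilon$ may.

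*Step 1: a smaller table.* Let $\gamma=(s+1)/(2s+1)<1$. Put $m'=m$ if $\kappa\le4N^\gamma$, and $m'=\lceil mN^\gamma/\kappa\rceil$ otherwise. Let $b=m/m'$ and $L'=L/b^{2s+1}$. In both cases $\kappa/b\le4N^\gamma$ and $\nu/b\to\infty$. In the second case,
$$2\le b\le\kappa N^{-\gamma},\qquad m'\ge N^\gamma,\qquad L'\ge N^s.\tag{A.11}$$

On $[-1/2,1/2]$ define
$$h(t)=\{1-\mu m^s\alpha(t)\}_+,\qquad w(t)=\min\Big\{\frac{h(t)}{1-h(t)},\frac1\varepsilon\Big\},$$
with $w(0)=1/\varepsilon$. Both functions are nonincreasing in $|t|$ and vanish for $|t|\ge(M+1)/m$. Let
$$\mathcal A=\{k\in\mathcal K_{m'}:h(k/m')>0\},\qquad w_k=w(k/m'),\qquad a_k'=m'^s\alpha(k/m').$$
Every $k\in\mathcal A$ satisfies $|k|\le C\kappa/b\le CN^\gamma$.

If an even nonnegative function $G$ has supremum and total variation at most $V$, then $|\sum_{k\in\mathcal K_n}G(k/n)-n\int G|\le2V$ for every $n$. Hence $b\sum_{\mathcal K_{m'}}G(k/m')$ and $\sum_{\mathcal K_m}G(k/m)$ differ by at most $4bV$. They coincide when $b=1$.

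Apply this to $G=h$, with $V=2$, and to $G=m^{2s}\alpha^2w$, with $V=C\nu^{2s}/\varepsilon$. For the latter, $\sum_{\mathcal K_m}G(k/m)\le NL=\nu^{2s+1}$ by (2.5). We obtain
$$b\sum_{\mathcal A}h(k/m')\sim D,\qquad\sum_{\mathcal A}a_k'^2w_k\le\{1+o(1)\}NL',\qquad\max_{\mathcal A}\frac{a_k'^2w_k}{NL'}\le\frac{Cb}{\varepsilon\nu}\to0.\tag{A.12}$$

*Step 2: perturbations.* For $k\in\mathcal K_{m'}$ let
$$\Psi_k(x)=a_k'^2\sum_{l\equiv k\ (\mathrm{mod}\ m')}\overline{\sigma(l/m')}\,|2\pi l|^{-2s}\zeta(lx).$$
Its average over $I_i=((i-1)/m',i/m']$ is $\zeta(k(i-1)/m')$, and $\|\Psi_k\|_{(s)}=a_k'$.

For $0<k<m'/2$ put $\psi_k=\sqrt2\,\mathrm{Re}\,\Psi_k$ and $\psi_{-k}=\sqrt2\,\mathrm{Im}\,\Psi_k$. If $m'$ is even, put $\psi_{m'/2}=\Psi_{m'/2}$, which is real. These functions have integral zero and are orthogonal for $\|\cdot\|_{(s)}$, with norms $a_k'$. Their averages $\phi_{ki}$ over $I_i$ satisfy $m'^{-1}\sum_{i\le m'}\phi_{ki}\phi_{li}=1\{k=l\}$.

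The coefficient of $\Psi_k$ at $l=k+jm'$ has modulus at most $C|k/l|^{2s+1}$, and $|l|\ge(2|j|-1)|k|$. With $s'=\min(s,1)$, it follows that
$$|\psi_k(x)|\le C,\qquad|\psi_k(x)-\psi_k(x')|\le C(|k||x-x'|)^{s'}.\tag{A.13}$$

For $z\in\mathbb R^{\mathcal A}$ define the periodic function
$$g_z=1+\sum_{\mathcal A}\tau_kz_k\psi_k,\qquad\tau_k=(1-3\varepsilon)(w_k/N)^{1/2}.$$
Put $S_1(z)=\|g_z\|_{(s)}/\sqrt{L'}$ and $S_2(z)=\sup|g_z-1|$. Both are norms in $z$.

Let $z$ be standard normal for the moment. By (A.12), $ES_1^2\le(1-3\varepsilon)^2+o(1)$ and $\mathrm{Var}(S_1^2)\to0$, and the Lipschitz constant of $S_1$ tends to zero.

By (A.13), the Lipschitz constant of $S_2$ and the standard deviation of each $g_z(x)$ are at most $\delta_N=C_\varepsilon N^{(\gamma-1)/2}$. Take an equally spaced grid of $\lceil N^{2/s'}\rceil$ points. Between neighbouring points, $g_z$ varies by at most $C\delta_N|z|/N$. The usual bound for a maximum of normal variables gives $ES_2\le C\delta_N\sqrt{\log N}\to0$.

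Consequently the compact set
$$\mathcal B=\{z:S_1(z)\le1-2\varepsilon,\ S_2(z)\le\varepsilon/2\}$$
has normal probability tending to one. For large $N$, every $z$ within distance 1 of $\mathcal B$ satisfies
$$\|g_z\|_{(s)}\le(1-\varepsilon)\sqrt{L'},\qquad\sup|g_z-1|\le\varepsilon.\tag{A.14}$$

*Step 3: the densities.* If $b=1$, let $\omega=1_{[0,1]}$. If $b\ge2$, let $\omega$ be the convolution of $1_{[0,1]}$ with a fixed $C^\infty$ density supported on $[0,\varepsilon]$. Then $0\le\omega\le1$, $\omega=1$ on $[\varepsilon,1]$, $\omega=0$ outside $[0,1+\varepsilon]$, and $\sum_j\omega(x+j)=1$ almost everywhere. Under (A.14),
$$f_z(x)=b\,\omega(bx)\,g_z(bx),\qquad0\le x\le1,$$
is therefore a density. We show that $f_z\in\mathcal F_0(s,L)$ for large $N$. This is immediate if $b=1$, so let $b\ge2$ and drop the subscript $z$.

With $\hat\omega(y)=\int\omega(x)\zeta(-yx)dx$, the Fourier coefficients of $f$ are $f_l=\sum_jg_j\hat\omega(l/b-j)$. Let $g^\sharp(x)=\sum_j|2\pi j|^sg_j\zeta(jx)$ and $f^\sharp(x)=b\,\omega(bx)g^\sharp(bx)$. Since $\sum_j\omega^2(x+j)\le1$, we have $\sum_l|f_l^\sharp|^2\le b\|g\|_{(s)}^2$.

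For any $\delta>0$,
$$\big||2\pi y|^s-|2\pi j|^s\big|\le\delta|2\pi j|^s+C_\delta|y-j|^s.$$
As $\hat\omega$ decreases faster than any power,
$$\big||2\pi l/b|^sf_l-f_l^\sharp\big|\le C_\varepsilon\sum_j\frac{(\delta|2\pi j|^s+C_\delta)|g_j|}{1+(l/b-j)^2}.$$
The matrix with entries $\{1+(l/b-j)^2\}^{-1}$ has sums over $j$ at most $C$ and sums over $l$ at most $Cb$. By Schur's test its norm is at most $C\sqrt b$. Choosing $\delta$ small in terms of $\varepsilon$, we get
$$\|f\|_{(s)}\le b^{s+1/2}\big\{(1+\varepsilon)\|g\|_{(s)}+C_\varepsilon\|g\|_{L_2}\big\}\le b^{s+1/2}\big\{(1-\varepsilon^2)\sqrt{L'}+2C_\varepsilon\big\}.$$
Since $L'\to\infty$ by (A.11), this is at most $\sqrt L$ for large $N$.

*Step 4: the Bayes risk.* Let $\chi(z)=\{1-\mathrm{dist}(z,\mathcal B)\}_+$. Give $z$ the prior density proportional to $\chi^2(z)e^{-|z|^2/2}$. It is Lipschitz, and (A.14) holds on its compact support.

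Write $\partial_k=\partial/\partial z_k$, and let $E_0$ denote standard normal expectation. Almost everywhere, $|\partial_k\chi|\le1$, and $\partial_k\chi=0$ on $\mathcal B$. So the Fisher information of the prior in coordinate $k$ satisfies
$$\mathcal J_k=\frac{E_0(2\partial_k\chi-z_k\chi)^2}{E_0\chi^2}\le1+o(1),$$
uniformly in $k$.

The cell probabilities are $p_i=\int_{I_i}\omega g_z$, $1\le i\le m$. Cells on which $\omega$ vanishes are empty for every $z$ and may be ignored. Call a remaining cell *regular* if $\omega=1$ on it. If $b=1$, all cells are regular. If $b\ge2$, the remaining irregular $I_i$ have total length at most $2\varepsilon+2/m'\le3\varepsilon$ for large $N$.

For a regular cell, $(\partial_kp_i)^2/p_i\le\tau_k^2\phi_{ki}^2/\{(1-\varepsilon)m'\}$. For an irregular cell, (A.13) bounds this ratio by $C\tau_k^2\int_{I_i}\omega$. Thus the Fisher information of one observation satisfies
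$$\mathcal I_k=\sum_i\frac{(\partial_kp_i)^2}{p_i}\le(1+C\varepsilon)\tau_k^2 .$$
Similarly, $\vartheta_k=\sum_{i\le m'}\phi_{ki}p_i$ is affine in $z$, with
$$\partial_k\vartheta_k=\tau_k\Big\{1-\sum_{i\le m'}\phi_{ki}\int_{I_i}(1-\omega)\psi_k\Big\}\ge(1-C\varepsilon)\tau_k .$$

Given any estimator $\check{\mathbf p}$, put $\check\vartheta_k=\sum_{i\le m'}\phi_{ki}\check p_i$. Take expectations over both the prior and the data. The van Trees inequality states that
$$E(\check\vartheta_k-\vartheta_k)^2\ge\frac{(\partial_k\vartheta_k)^2}{NE\mathcal I_k+\mathcal J_k}.$$
Here it follows by integrating by parts in $z_k$ and applying the Cauchy–Schwarz inequality. For large $N$ the right side is at least
$$\frac{1-C\varepsilon}N\cdot\frac{w_k}{1+w_k},\qquad\text{and}\qquad\frac{w_k}{1+w_k}=\min\Big\{h(k/m'),\frac1{1+\varepsilon}\Big\}\ge(1-\varepsilon)h(k/m').$$
Bessel's inequality and (A.12) now give
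$$E|\check{\mathbf p}-\mathbf p|^2\ge\frac1{m'}\sum_{\mathcal A}E(\check\vartheta_k-\vartheta_k)^2\ge\frac{1-C\varepsilon}{mN}\,b\sum_{\mathcal A}h(k/m')=\{1-C\varepsilon+o(1)\}\frac D{mN}.$$
The prior is supported on $\mathcal F_0(s,L)$ and $\varepsilon$ is arbitrary. This proves the lower bound in both (a) and (b). $\square$
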